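# A short proof of the lasso oracle inequality for linear ill-posed problems with random dictionaries

Claude

*Autonomous unpublished manuscript*

### Abstract

Gupta and Pensky bounded the error of a weighted lasso solution of a linear inverse problem by an oracle inequality with leading constant one. Their argument, like the other proofs of such bounds known to us, derives a strengthened "basic inequality" and passes it through a chain of norm estimates. We give a proof that needs neither. Perturbing one coefficient gives the size and the sign of the correlation between the error and each dictionary element, and the theorem follows by completing a square. The proof gives the best possible constant and does not use convexity of the penalty. We also correct a scaling slip in the original statement and show that a correction is necessary.

**Keywords and phrases**: Linear inverse problem; weighted lasso; oracle inequality

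**AMS Subject Classification**: Primary: 62G05. Secondary: 62J07

## 1 Introduction

We study recovery of a vector $f\in\mathbb R^n$ from the observation

$$y=Qf+\sigma\eta, \tag{1.1}$$

where $\sigma>0$, the vector $\eta\in\mathbb R^n$ is standard normal, and the known matrix $Q$ is invertible but may be very badly conditioned.

Pensky [12] proposed to expand $f$ over an overcomplete dictionary and to estimate the coefficients by a weighted lasso. Her fast rates require a compatibility condition. Gupta and Pensky [10, Theorem 1] showed that, when both the estimator and the oracle are sparse, a lower bound on one restricted eigenvalue is enough. Standard random dictionaries satisfy such a bound with high probability.

These results build on the theory of the lasso in regression (see, e.g., [2] and [3]). Fast rates with leading constant one were obtained by Koltchinskii, Lounici and Tsybakov [11] and refined by Sun and Zhang [13] and by Dalalyan, Hebiri and Lederer [4]. The proofs in [10] and [12] follow [4]. The most compact version of this argument that we know is that of Bellec and Tsybakov [1, Proposition 4]. It compares the penalty of the estimator with the penalty of the oracle, and then has to convert the resulting $\ell_1$ norms into Euclidean ones.

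The aim of this paper is to prove the theorem of [10] without that comparison. We treat the noise as a part of the penalty, so that the lasso minimizes the *true* squared error plus a V-shaped function of each coefficient. Two properties of these functions suffice: their slopes are bounded, and they do not increase towards zero. The only outside fact in the proof is the Gaussian tail bound.

Section 2 defines the estimator and recalls the usual argument. Section 3 states the results and relates them to the formulation in [10]. Section 4 discusses the proof and the origin of its ingredients. All proofs are given in Section 5.

## 2 The weighted lasso estimator and the usual argument

We write $\|t\|$ and $\|t\|_1$ for the Euclidean and $\ell_1$ norms of a vector $t$, and $\|t\|_0$ for the number of its nonzero entries. Let $\Phi\in\mathbb R^{n\times p}$ be a dictionary with columns $\varphi_j$, $j\in\mathcal P=\{1,\dots,p\}$. For $J\subseteq\mathcal P$, let $f_{\mathcal L_J}$ be the orthogonal projection of $f$ onto $\mathcal L_J=\operatorname{Span}\{\varphi_j: j\in J\}$. Set

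$$\lambda_{\min}(m;\Phi)=\min\left\{\|\Phi t\|^2:\ \|t\|=1,\ \|t\|_0\le m\right\}.$$

As in [10], define $\psi_j$ by $Q^T\psi_j=\varphi_j$, let $\Psi$ have columns $\psi_j$, and put $\nu_j=\|\psi_j\|$ and $\Upsilon=\operatorname{diag}(\nu_1,\dots,\nu_p)$. Let $z=Q^{-1}y$. This equals the vector $(\Phi\Phi^T)^{-1}\Phi\Psi^Ty$ of [10] whenever the latter is defined, and

$$\varphi_j^T(z-f)=\xi_j,\qquad\text{where}\quad \xi_j=\sigma\psi_j^T\eta. \tag{2.1}$$

The estimator is $\hat f=\Phi\hat\theta$, where

$$\hat\theta\in\arg\min_{t\in\mathbb R^p}\left\{\|\Phi t-z\|^2+2\gamma\|\Upsilon t\|_1\right\}. \tag{2.2}$$

Throughout, any measurable choice of a minimizer is allowed. For a fixed $\tau>0$, the parameter $\gamma$ will be compared with

$$\gamma_0=\sigma\sqrt{2(\tau+1)\log p}. \tag{2.3}$$

The usual argument begins by showing that, for every $t$,

$$\|\hat f-f\|^2+\|\Phi(\hat\theta-t)\|^2\le\|\Phi t-f\|^2+2\xi^T(\hat\theta-t)+2\gamma\left(\|\Upsilon t\|_1-\|\Upsilon\hat\theta\|_1\right). \tag{2.4}$$

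Comparing two values of the objective does not give the second term on the left. In [10] it comes from the Karush–Kuhn–Tucker conditions and polarization, while [1] quotes (2.4) as a lemma on convex penalties. One then bounds the noise term by $\ell_1$–$\ell_\infty$ duality, splits the three $\ell_1$ norms over $J$ and its complement, and recombines them by the triangle inequality. The Cauchy–Schwarz inequality leads back to a Euclidean norm. Finally, one applies the eigenvalue bound and completes a square. Of these estimates, our proof keeps only the last two, and it does not use (2.4).

## 3 The oracle inequality for random dictionaries

**Theorem 1.** *Let $\Phi$ be a random dictionary independent of $y$, and let $\hat\theta$ be given by (2.2) with $\gamma\ge\gamma_0$. For $K>0$, let $J_*$ minimize*

$$B(J)=\|f-f_{\mathcal L_J}\|^2+K\sum_{j\in J}\nu_j^2,\qquad J\subseteq\mathcal P. \tag{3.1}$$

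*Suppose that, for some $s\ge1$ and $\delta,\epsilon_1,\epsilon_2,\epsilon_3\in(0,1)$,*

$$\mathbb P\left(\lambda_{\min}(2s;\Phi)\ge1-\delta\right)\ge1-\epsilon_1, \tag{3.2}$$

$$\mathbb P\left(|J_*|\le s\right)\ge1-\epsilon_2, \tag{3.3}$$

$$\mathbb P\left(\|\hat\theta\|_0\le s\right)\ge1-\epsilon_3. \tag{3.4}$$

*If $K\ge4\gamma^2/(1-\delta)$, then*

$$\mathbb P\left(\|\hat f-f\|^2\le\min_{J\subseteq\mathcal P}B(J)\right)\ge1-2p^{-\tau}-\epsilon_1-\epsilon_2-\epsilon_3. \tag{3.5}$$

Conditions (3.2)–(3.4) and the probability in (3.5) are those of [10, Theorem 1]. There the conclusion is written as

$$\frac1n\|\hat f-f\|^2\le\min_{J\subseteq\mathcal P}\left[\frac1n\|f-f_{\mathcal L_J}\|^2+K_0\alpha^2\sum_{j\in J}\nu_j^2\right],\qquad K_0\ge\frac4{(1-\delta)^2}. \tag{3.6}$$

This is the event in (3.5), with the same $J_*$, for $K=nK_0\alpha^2$.

The scale of $\alpha$ needs a correction. The statement in [10] has the penalty $\alpha\|\Upsilon t\|_1$ with $\alpha\ge\alpha_0=\gamma_0/\sqrt n$. Its proof uses the optimality conditions for $2\alpha\|\Upsilon t\|_1$ and needs $\gamma_0$ in place of $\alpha_0$. Taken literally, the statement is false (see Proposition 1 below). Theorem 1 contains it under each of the following ways of removing the mismatch.

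a) Follow the proof in [10]: the penalty is $2\alpha\|\Upsilon t\|_1$ and $\alpha\ge\gamma_0$. Take $\gamma=\alpha$. Then (3.6) holds with or without the factors $1/n$, with $J_*$ defined accordingly.

b) Keep (3.6) and the range $\alpha\ge\alpha_0$, and rescale the penalty to $2\sqrt n\,\alpha\|\Upsilon t\|_1$. Take $\gamma=\sqrt n\,\alpha$.

c) Keep (3.6) and the printed penalty, and require $\alpha\ge2\gamma_0$. Take $\gamma=\alpha/2$.

In every case the weaker condition $K_0\ge4/(1-\delta)$ is sufficient. The next statement shows that neither the lower bound on $\gamma$ nor the one on $K$ can be reduced by a constant factor. It uses a non-random dictionary, which both Theorem 1 and [10, Theorem 1] allow.

**Proposition 1.** *Fix $\sigma,\tau>0$ and $\delta,\rho\in(0,1)$. Let $p=n=2s$, $Q=I$, $\Phi=\sqrt{1-\delta}\,I$ and $\epsilon_1=\epsilon_2=\epsilon_3=n^{-\tau}$. For all large even $n$, conditions (3.2)–(3.4) hold and (3.5) fails in each of the following cases:*

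*a) $\gamma=\rho\gamma_0$, $f=0$, and $K>0$ is arbitrary;*

*b) $\gamma=\gamma_0$, $f=(2\gamma,0,\dots,0)^T$, and $K=(1+\rho)^2\gamma^2/(1-\delta)$, provided that $\rho^2<\tau/(\tau+1)$.*

Case a) with $\rho=1/2$ has the printed penalty of [10] with $\alpha=\gamma_0\ge\alpha_0$, so it refutes the literal statement. In case b), $\rho$ may be taken close to one when $\tau$ is large, so no absolute constant smaller than $4$ works in Theorem 1.

The proof of Theorem 1 uses neither convexity of the penalty nor global optimality of $\hat\theta$. It therefore also gives the following.

**Corollary 1.** *Let $w:[0,\infty)\to\mathbb R$ satisfy $\gamma_0(b-a)\le w(b)-w(a)\le\gamma(b-a)$ for $0\le a\le b$. Theorem 1 remains valid for any estimator $\hat\theta$ which is, in each coordinate separately, a local minimizer of*

$$\|\Phi t-z\|^2+2\sum_{j=1}^p\nu_j\,w(|t_j|).$$

## 4 Discussion

The proof is shorter because the noise and the penalty are eliminated before the oracle appears. All that remains of them is a pair of scalar facts about the correlations $c_j=\varphi_j^T(f-\hat f)$, namely $|c_j|\le2\gamma\nu_j$ and $c_j\hat\theta_j\ge0$. By the first, each index in $J_*$ costs at most $K\nu_j^2$. By the second, the other indices cost nothing. No $\ell_1$ norm has to be estimated.

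The ingredients have predecessors. Choosing the penalty so that it dominates the noise is standard [3]. The two scalar facts are first-order optimality conditions and can also be read off the Karush–Kuhn–Tucker conditions. For an orthonormal dictionary they express the shrinkage property of soft thresholding used by Donoho [6]. Bounding a gain in fit by a sum of squared correlations divided by a restricted eigenvalue is familiar from the analysis of greedy selection by Das and Kempe [5] and Elenberg et al. [7]. There the correlations vanish on the selected set, whereas here it is enough that they have the right sign. We have not seen these observations combined into a proof of the oracle inequality.

The improvement from $(1-\delta)^{-2}$ to $(1-\delta)^{-1}$ can also be obtained by tightening the last step in [10]. Non-convex penalties of the kind allowed in Corollary 1 were studied by Fan and Lv [9], and sharp oracle inequalities for stationary points of non-convex problems with norm penalties by Elsener and van de Geer [8].

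As in [10, Theorem 1], sparsity of $\hat\theta$ is an assumption. We make no claim about the estimator of [10, Corollary 1], where sparsity is imposed as a constraint, since the constraint may forbid the perturbation of a zero coefficient.

## 5 Proofs

**Proof of Theorem 1.** Given $\Phi$, the variable $\xi_j$ is $\mathcal N(0,\sigma^2\nu_j^2)$, so $\mathbb P(|\xi_j|>\gamma_0\nu_j)\le2p^{-\tau-1}$. Hence, with at least the probability claimed in (3.5), the events in (3.2)–(3.4) occur and $|\xi_j|\le\gamma_0\nu_j\le\gamma\nu_j$ for all $j$. Fix such an outcome.

By (2.1), the objective in (2.2) equals, up to an additive constant,

$$\|f-\Phi t\|^2+2\sum_{j=1}^p g_j(t_j),\qquad g_j(x)=\gamma\nu_j|x|-\xi_jx. \tag{5.1}$$

Each $g_j$ is $2\gamma\nu_j$-Lipschitz and does not increase as $x$ moves towards zero. It follows that $c_j=\varphi_j^T(f-\hat f)$ satisfies

$$|c_j|\le2\gamma\nu_j\qquad\text{and}\qquad c_j\hat\theta_j\ge0. \tag{5.2}$$

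Indeed, add $u\operatorname{sign}(c_j)$ to $\hat\theta_j$, with $u>0$ small. The first term of (5.1) falls by $2|c_j|u+O(u^2)$. The second grows by at most $4\gamma\nu_ju$, and does not grow at all if $c_j\hat\theta_j<0$. So failure of either inequality would contradict the minimality of $\hat\theta$.

Now write $f_{\mathcal L_{J_*}}=\Phi t$ with $t$ supported on $J_*$, and put $h=t-\hat\theta$. Then $f-\Phi t=(f-\hat f)-\Phi h$ and $\|h\|_0\le2s$, so

$$\|f-\hat f\|^2-\|f-\Phi t\|^2=2\sum_{j=1}^p c_jh_j-\|\Phi h\|^2\le\sum_{j=1}^p\left[2c_jh_j-(1-\delta)h_j^2\right].$$

For $j\notin J_*$ the summand is at most zero, since $c_jh_j=-c_j\hat\theta_j\le0$. For $j\in J_*$, completing the square bounds it by $c_j^2/(1-\delta)\le K\nu_j^2$. Thus $\|f-\hat f\|^2\le B(J_*)=\min_JB(J)$. ∎

**Proof of Proposition 1.** Here $z=y$ and $\Upsilon=\Phi$, so $\hat f_j=\operatorname{sign}(y_j)(|y_j|-\gamma)_+$ and

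$$B(J)=\sum_{j\notin J}f_j^2+K(1-\delta)|J|.$$

Hence $J_*=\emptyset$ in case a) and $J_*=\{1\}$ in case b), and the events in (3.2) and (3.3) are certain. By the usual Gaussian tail asymptotics,

$$q_n:=\mathbb P(\sigma|\eta_1|>\rho\gamma_0)=n^{-\rho^2(\tau+1)+o(1)}.$$

In both cases, $\|\hat\theta\|_0>n/2$ requires $\sigma|\eta_j|>\rho\gamma_0$ for at least $n/2$ indices $j$. This has probability at most $2^nq_n^{n/2}\le n^{-\tau}$ for large $n$, which gives (3.4). It remains to show that $\|\hat f-f\|^2>B(J_*)$ with probability greater than $5n^{-\tau}$.

In case a), $B(J_*)=0$ and

$$\mathbb P(\hat f\ne0)=1-(1-q_n)^n\ge\tfrac12\min(1,nq_n).$$

This exceeds $5n^{-\tau}$ for large $n$, because $1-\rho^2(\tau+1)>-\tau$.

In case b), $B(J_*)=(1+\rho)^2\gamma^2$. If $\sigma\eta_1<-\rho\gamma$, then $\hat f_1\le(y_1-\gamma)_+<(1-\rho)\gamma$, and so $f_1-\hat f_1>(1+\rho)\gamma$. This event has probability $q_n/2$, which exceeds $5n^{-\tau}$ for large $n$, because $\rho^2(\tau+1)<\tau$. ∎

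**Proof of Corollary 1.** In (5.1), take $g_j(x)=\nu_jw(|x|)-\xi_jx$. When $|\xi_j|\le\gamma_0\nu_j$, this function is again $2\gamma\nu_j$-Lipschitz and does not increase towards zero. The derivation of (5.2) used only these properties and an arbitrarily small change of one coordinate. The rest of the proof of Theorem 1 is unchanged. ∎
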